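# Rotating Sources Can Beat Every Stationary Mechanism for Fresh Data Acquisition under Liminf Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A destination buys updates from $I$ sources with independent private sampling costs, and minimizes its age-of-information cost plus its payments. Zhang, Arafa, Wei, and Berry define a source's payoff as the limit inferior of its time-average profit, and state that a stationary Myerson mechanism is optimal. We show that this statement fails for $I\ge2$, and determine how far their mechanism can be improved in their own model.

For regular priors and slack frequency caps, we give the optimal mechanism in closed form and prove a matching lower bound. Its effective price per update is the smaller of the cheapest source's *virtual* cost and the second-lowest *actual* cost. For the age cost $x^\alpha$, let $\beta=\alpha/(1+\alpha)$. With fixed $I\ge2$ and $\alpha$, no caps, and i.i.d. regular costs in $[1,H]$, the largest improvement factor is $\Theta(H^{\beta^2/I})$. A gain persists over finite horizons. If all parties evaluate the worst horizon in $[T_0,\tau T_0]$ and there are no caps, the supremum over priors of the limiting factor as $T_0\to\infty$ is exactly $\tau^\beta$. For arbitrary caps and log-concave distribution functions, we determine the optimal excess over the complete-information cost within a factor of two.

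## I. Introduction

Monitoring and crowd-sensing platforms depend on updates from sources that they do not own. Stale data is costly to the platform, as measured by the *age-of-information* (AoI) [2]. Each update is costly to the source that generates it, and only that source knows the amount.

Zhang, Arafa, Wei, and Berry [1] formulated this as a mechanism design problem. A mechanism maps reported costs to an infinite sequence of update times, selected sources, and payments. Each source evaluates the sequence by the limit inferior of its average profit, which [1] interprets as concern for the worst case. The destination evaluates it by the limit superior of its average cost.

Lemma 1 of [1] reduces this problem to mechanisms with equal spacing, flat prices, and *stationary* scheduling. The multi-source optimality theorems of [1] rest on that reduction, and the quantized mechanism of [1] approximates the resulting value. We examine the value itself.

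**Question 1.** *Can a destination do better than every stationary mechanism, and by how much?*

### A. Challenges and Solution Approach

Suppose that two sources take turns, in blocks so rapidly growing that each dominates all earlier ones. The destination receives an evenly spaced stream. Yet each source's running share of the updates repeatedly approaches zero, so neither gains in its worst case by overstating its cost. The destination avoids the information rent, at the expense of also using the more costly source.

Rotation is therefore sometimes cheaper than a permanent assignment and sometimes not. Myerson's payment identity [3] does not settle the choice, because the payoff from a fixed report is now concave in the true cost and need not be linear.

**Question 2.** *What lower bound holds for all mechanisms, including those whose averages do not converge?*

We prove that a source must receive rent on the *limit inferior* of its update rate. We then optimize the tradeoff between lowering that rate and raising the cost of supply. Our contributions are the following.

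- *Lower Bound.* We bound the cost of every Bayesian incentive compatible and individually rational mechanism (Theorem 1). For regular priors, the bound confirms the optimality claim of [1] for one source, and among mechanisms with convergent rates.
- *Optimal Mechanism Design.* For $I\ge2$, regular priors, and slack caps, we give an optimal mechanism (Theorem 2). It strictly improves on [1] whenever these priors are identical (Corollary 1).
- *Binding Caps.* For log-concave distribution functions, we determine the cost of private information within a factor of two (Theorem 3). With many small i.i.d. sources this cost is $O(1/I)$, while for stationary mechanisms it stays bounded away from zero (Proposition 1).
- *Performance Comparison.* For power age costs, $I\ge2$, and no caps, the improvement is unbounded. We find its order in the cost range for i.i.d. regular priors (Theorem 4), and its exact supremum for long but uncertain finite horizons (Theorem 5).

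All these gains rely on the sources' worst-case evaluation. If the limit inferior is meant only as a formal device, Theorem 1(b) supplies a restriction under which the conclusion of [1] for regular priors is valid.

Section II reviews earlier work and Section III gives the model. Sections IV–VI contain the lower bound and the mechanisms, Section VII measures the gain, and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

**Fresh Data Markets:** The closest work is [1], whose model we use. All references to its statements are to the arXiv version. Zhang, Arafa, Huang, and Poor [4] study the pricing of fresh data by a source. Wang, Gao, and Huang [5] study markets with time-varying private information. We know of no earlier mechanism that improves on the value of [1] in its model.

**Ambiguous Mechanisms:** The idea of using an agent's worst-case evaluation to relax incentive constraints is not ours. Di Tillio, Kos, and Messner [6] show that a seller gains by leaving a maxmin buyer uncertain about the selling rule. Bose and Renou [7] use ambiguous communication, and Dütting, Feldman, Peretz, and Samuelson [8] obtain unbounded gains from ambiguous contracts. Our Lemma 1 is similar in spirit to Wolitzky's envelope inequality for maxmin agents [9].

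In [6], the seller's revenue under each rule is averaged over types, and a gain is available with one buyer. Here the destination bears its own worst case *at every report profile*. There is consequently no gain with one source, and the optimum depends on how well sources substitute for each other. Our schedules are also deterministic and fully announced.

**Long-Run Average Objectives:** Alternating between strategies in growing blocks is a standard device for multiple mean-payoff objectives; see, e.g., [10]. We use it to reduce information rents.

## III. System Model and Problem Formulation

### A. System Model

*1) Sampling costs.* Source $i\in\mathcal I=\{1,\dots,I\}$ has a private cost $c_i\in\mathcal C_i=[\underline c_i,\bar c_i]$ per update, where $0<\underline c_i<\bar c_i$. Costs are independent, with CDF $\Gamma_i$ and a positive, finite PDF $\gamma_i$ on $\mathcal C_i$. Define
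$$r_i(c_i)=\frac{\Gamma_i(c_i)}{\gamma_i(c_i)},\qquad \phi_i(c_i)=c_i+r_i(c_i).$$
We usually omit the argument. A prior is *regular* if the virtual cost $\phi_i$ is non-decreasing. Integration by parts gives $\mathbb E[\phi_i]=\bar c_i$.

Sources $(1)$ and $(2)$ have the lowest and second-lowest *actual* costs, with ties broken by index. Thus $\phi_{(1)}$ is the virtual cost of the cheapest source.

*2) AoI cost.* The age $\Delta_t$ is the time since the last update, with $\Delta_0=0$. The age cost $g$ is continuous, non-negative, strictly increasing, and unbounded. Let
$$G(x)=\int_0^xg(t)\,dt,\qquad F(f)=fG(1/f),\qquad F(0)=\infty.$$
Then $F(f)$ is the average age cost of evenly spaced updates at rate $f$. It is strictly convex and decreasing. For $p>0$, let
$$V(p)=\min_{f>0}\,[F(f)+pf],$$
and let $\rho(p)$ be the unique minimizer. The function $V$ is strictly increasing and $\rho$ is decreasing. For $g(x)=x^\alpha$ with $\alpha>0$,
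$$V(p)=(p/\beta)^\beta,\qquad \beta=\frac{\alpha}{1+\alpha}.\tag{1}$$

### B. Mechanisms and Payoffs

A mechanism $m$ maps each report profile $\mathbf c$, measurably and possibly at random, to a sequence of updates. Update $k$ has an interarrival time $x_k\ge0$, selection indicators $s_{i,k}\in\{0,1\}$ with $\sum_is_{i,k}=1$, and prices $p_{i,k}\ge0$. With $t_K=\sum_{k\le K}x_k\to\infty$, the running averages are
$$f_i^K=\frac{\sum_{k\le K}s_{i,k}}{t_K},\qquad h_i^K=\frac{\sum_{k\le K}s_{i,k}p_{i,k}}{t_K},\qquad a^K=\frac{\sum_{k\le K}G(x_k)}{t_K}.$$
As in [1, Eqs. (7) and (9)], the payoff of source $i$ with true cost $z$ and the cost of the destination are
$$u_i(z;\mathbf c)=\liminf_{K\to\infty}\big(h_i^K-zf_i^K\big),\qquad D(\mathbf c)=\limsup_{K\to\infty}\Big(a^K+\sum_ih_i^K\Big).\tag{2}$$

Incentive compatibility (IC) and individual rationality (IR) require, for all $i$ and $z,c\in\mathcal C_i$,
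$$U_i(z)\triangleq\mathbb E[u_i(z;z,\mathbf c_{-i})]\ \ge\ \mathbb E[u_i(z;c,\mathbf c_{-i})],\qquad U_i(z)\ge0.\tag{3}$$
These expectations, which must be well defined, are over $\mathbf c_{-i}$ and the mechanism's randomness.

Each source has a frequency cap $f_{i,\max}\in(0,\infty]$, and we require, almost surely,
$$\limsup_{K\to\infty}f_i^K\le f_{i,\max}.\tag{4}$$
This implies the frequency constraint [1, Eq. (3)], so our mechanisms are admissible in [1]. The caps are *slack* if $f_{i,\max}\ge\rho(\underline c_i)$ for all $i$. Sufficiently large caps are also assumed in the performance comparisons of [1].

### C. Problem Formulation

A mechanism is *feasible* if it satisfies (3) and (4). Let $J(m)=\mathbb E[D(\mathbf c)]$, and let $J_{\rm opt}$ be the infimum of $J(m)$ over feasible mechanisms.

Let $\mathcal B=\{\mathbf f\in\mathbb R_+^I:f_i\le f_{i,\max}\ \forall i\}$, and define
$$C(\mathbf c,\mathbf f)=F\Big(\sum_if_i\Big)+\sum_ic_if_i,\qquad W(\mathbf c)=\min_{\mathbf f\in\mathcal B}C(\mathbf c,\mathbf f).$$
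Our two benchmarks are
$$J_C=\mathbb E[W(\mathbf c)],\qquad J_S=\mathbb E[W(\phi_1,\dots,\phi_I)].$$
The first is the complete-information cost. For regular priors, the second is the cost of the stationary mechanism of [1, Theorems 2 and 4]. With slack caps,
$$J_C=\mathbb E[V(c_{(1)})],\qquad J_S=\mathbb E\big[V(\min_i\phi_i)\big].$$

## IV. Lower Bound for General Mechanisms

For a realized sequence under the reports $\mathbf c$, define source $i$'s *guaranteed rate* $\ell_i$ and the *peak supply cost* $w$ by
$$\ell_i=\liminf_{K\to\infty}f_i^K,\qquad w=\limsup_{K\to\infty}\Big(a^K+\sum_ic_if_i^K\Big).$$

**Lemma 1.** *Every mechanism satisfying IC and IR has $J(m)\ge\mathbb E\big[w+\sum_ir_i\ell_i\big]$.*

A destination that tolerates a larger $w$ can reduce each source's rate further. The next definition records this tradeoff.

**Definition 1 (Indispensable Rate).** For $y\ge W(\mathbf c)$, let
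$$S(\mathbf c,y)=\{\mathbf f\in\mathcal B:C(\mathbf c,\mathbf f)\le y\},\qquad L_i(\mathbf c,y)=\min_{\mathbf f\in S(\mathbf c,y)}f_i.$$
We call $L_i(\mathbf c,y)$ the *indispensable rate* of source $i$ at level $y$. Define
$$\Lambda(\mathbf c)=\min_{y\ge W(\mathbf c)}\Big[y+\sum_ir_i(c_i)L_i(\mathbf c,y)\Big].\tag{5}$$

These minima exist by compactness, and $\Lambda\ge W$. Different sources may attain their indispensable rates at different points of $S(\mathbf c,y)$. A stationary mechanism must choose a single point.

**Theorem 1.** *For arbitrary priors and caps, every feasible mechanism $m$ satisfies the following.*

*(a) $J(m)\ge\mathbb E[\Lambda(\mathbf c)]\ge J_C$.*

*(b) If $I=1$, or if all rates $f_i^K$ converge almost surely, then $J(m)\ge J_S$.*

*(c) If $I\ge2$, then $J(m)\ge\mathbb E\big[V(\min\{\phi_{(1)},c_{(2)}\})\big]$.*

Appendix A proves Lemma 1 and Theorem 1. Part (b) covers all stationary and all periodic mechanisms, including the quantized mechanisms of [1].

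## V. Multi-Source Optimal Mechanism

### A. A Sufficient Condition for IC and IR

Given functions $\lambda_i(\mathbf c)\ge0$, which will be the guaranteed rates, define the rents
$$R_i(\mathbf c)=\int_{c_i}^{\bar c_i}\lambda_i(t,\mathbf c_{-i})\,dt.\tag{6}$$
Exchanging the order of integration gives
$$\mathbb E[R_i]=\mathbb E[r_i\lambda_i].\tag{7}$$

**Lemma 2.** *Suppose that each $\lambda_i$ is non-increasing in $c_i$, and that a deterministic mechanism satisfies*
$$u_i(z;\mathbf c)\le R_i(\mathbf c)+(c_i-z)\lambda_i(\mathbf c)\quad\text{for all }i,\mathbf c,z,\tag{8}$$
*with equality at $z=c_i$. Then truthful reporting is a dominant strategy and always gives a non-negative payoff.*

### B. The Rotation Mechanism

**Definition 2 (Rotation Mechanism).** For $I\ge2$, let
$$\lambda_i(\mathbf c)=\rho(\phi_i(c_i))\cdot\mathbf 1\Big\{\phi_i(c_i)<\min_{j\ne i}c_j\Big\}.\tag{9}$$

1. *Exclusive supply.* If $\phi_{(1)}<c_{(2)}$, source $i=(1)$ supplies all updates. They are evenly spaced at rate $\lambda_i$, and each is paid $c_i+R_i/\lambda_i$.
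2. *Rotation.* Otherwise, updates are evenly spaced at rate $\rho(c_{(2)})$, and each is paid $c_{(2)}$. They are divided into consecutive blocks of $1!,2!,3!,\dots$ updates. Source $(1)$ supplies the odd blocks and source $(2)$ the even blocks.

**Theorem 2.** *Let $I\ge2$, let the priors be regular (not necessarily identical), and let the caps be slack. The rotation mechanism is feasible, truthful in dominant strategies, and optimal. Its cost is*
$$J_{\rm opt}=\mathbb E\Big[V\big(\min\{\phi_{(1)},\,c_{(2)}\}\big)\Big].\tag{10}$$

**Corollary 1.** *Under the assumptions of Theorem 2, $J_{\rm opt}<J_S$ if and only if $\Pr(c_{(2)}<\phi_{(1)})>0$. This holds for every i.i.d. regular prior.*

Appendix B proves Lemma 2, Theorem 2, and Corollary 1. To interpret (10), note that exclusive supply adds $r_{(1)}$ to the effective price, while rotation adds $c_{(2)}-c_{(1)}$. The optimal mechanism incurs the smaller of the two.

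### C. Differences from the Stationary Mechanism

The rotation mechanism keeps the equal spacing and flat prices of [1]. Under truthful reports it pays at least the sampling cost for every update, and it respects each cap between every two updates. The destination's average cost converges. Only the identity of the supplier is non-stationary.

This locates the gap in the proof of [1, Lemma 1]. That proof takes the limit inferior of each source's share of the updates and uses these numbers as scheduling probabilities. They need not sum to one, and under rotation they are all zero. By Corollary 1, the stationarity part of that lemma is false, as is the unrestricted optimality claim of [1, Theorem 4].

## VI. General Frequency Caps

When caps bind, several sources must supply at once. We then rotate among $I$ rate vectors, the $i$-th of which uses source $i$ as little as possible.

**Lemma 3.** *Let $y(\mathbf c)\ge W(\mathbf c)$ be measurable. Suppose that $\lambda_i(\mathbf c)=L_i(\mathbf c,y(\mathbf c))$ is non-increasing in $c_i$ for each $i$. Then there is a deterministic feasible mechanism, truthful in dominant strategies, with*
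$$J(m)\le\mathbb E\Big[y(\mathbf c)+\sum_ir_i\lambda_i\Big].$$

The natural level is the minimizer in (5), but we have no monotonicity guarantee for it. We use the minimum *value*, $y=\Lambda$, as the level. It rises fast enough with each cost to make the indispensable rates monotone.

**Theorem 3.** *Suppose that every $r_i$ is non-decreasing, i.e., every $\Gamma_i$ is log-concave. For arbitrary caps,*
$$\mathbb E[\Lambda]-J_C\ \le\ J_{\rm opt}-J_C\ \le\ 2\big(\mathbb E[\Lambda]-J_C\big).$$
*The mechanism of Lemma 3 with $y=\Lambda$ satisfies the upper bound.*

The proofs are in Appendices C and D. The assumption holds for every non-increasing PDF, including the uniform and truncated exponential priors used in [1].

## VII. Performance Comparison

### A. Uniform Distribution

Let $g(x)=x^\alpha$ and $I\ge2$, with no caps and i.i.d. uniform costs on $[\underline c,1]$. Let $\underline c\to0$. In the limit, $\phi_{(1)}=2c_{(1)}$, and $Z=c_{(1)}/c_{(2)}$ is uniform on $[0,1]$ and independent of $c_{(2)}$. By (1), (10), and bounded convergence,
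$$\frac{J_S}{J_C}\to2^\beta,\qquad \frac{J_{\rm opt}}{J_C}\to\frac{\mathbb E[\min\{2Z,1\}^\beta]}{\mathbb E[Z^\beta]}=1+\frac\beta2.$$
For linear age cost, private information therefore adds 25% to the complete-information cost, compared with about 41% under the stationary mechanism. These figures do not depend on $I$.

### B. Worst-Case Distributions

**Theorem 4.** *Let $g(x)=x^\alpha$ and $I\ge2$, with no caps. For $H\ge\max\{4,2^{I/\beta}\}$,*
$$\frac1{16}H^{\beta^2/I}\ \le\ \sup\frac{J_S}{J_{\rm opt}}\ \le\ \Big(\frac{2I}{\beta}\Big)^{\beta}H^{\beta^2/I},$$
*where the supremum is over i.i.d. regular priors whose support is an interval in $[1,H]$.*

The proof is in Appendix E. It establishes the upper bound for $J_S/J_C$ as well. For fixed $I$ and $\alpha$, the largest gain from rotation thus has the same order as the largest gain from observing all costs directly.

### C. Many Small Sources

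**Proposition 1.** *Fix $g$, a common prior, and $b>0$, and let $f_{i,\max}=b/I$. As $I\to\infty$, $J_{\rm opt}-J_C=O(1/I)$, whereas $J_S-J_C$ is bounded below by a positive constant.*

The proof is in Appendix F. The mechanism leaves out one source at a time and reimburses reported costs.

### D. Finite Horizons

We finally show that a gain remains without infinitely growing blocks. Suppose that service ends at an unknown time $T\in[T_0,\tau T_0]$, where $\tau\ge1$, and that each party evaluates its worst $T$. Let $N_i(T)$ and $Q_i(T)$ be the number of updates by source $i$ in $[0,T]$ and the total payment for them. Replace (2) by
$$u_i(z;\mathbf c)=\inf_T\frac{Q_i(T)-zN_i(T)}{T},\qquad D(\mathbf c)=\sup_T\frac{\int_0^Tg(\Delta_t)\,dt+\sum_iQ_i(T)}{T}.$$
Let $J_{\rm opt}(T_0,\tau)$ be the infimum of $\mathbb E[D]$ subject to (3).

**Theorem 5.** *Let $g(x)=x^\alpha$, with no caps.*

*(a) For all priors, $J_{\rm opt}(T_0,\tau)\ge\tau^{-\beta}J_S-\bar c_1/T_0$.*

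*(b) For every $I\ge2$, $\tau\ge1$, and $\varepsilon>0$, some i.i.d. regular prior satisfies*
$$\limsup_{T_0\to\infty}J_{\rm opt}(T_0,\tau)\le(1+\varepsilon)\tau^{-\beta}J_S.$$
*The mechanisms achieving this are truthful in dominant strategies and change supplier at most once.*

The proof is in Appendix G. A long, known horizon ($\tau=1$) permits no asymptotic gain. With linear age cost, uncertainty by a factor of four permits savings arbitrarily close to one half, and asymptotically no more.

## VIII. Conclusions

Under the payoffs of [1], information rent is owed only on a source's guaranteed rate. Competing sources let the destination reduce that rate without interrupting the update stream. For regular priors and slack caps, this leads to the exact optimum (10), which can be smaller than the stationary value by an unbounded factor.

We have not determined the exact optimum for irregular priors, or closed the factor of two for binding caps. For finite horizons, Theorem 5 gives the extremal gain, and the optimal mechanism for a given prior remains open.

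## Appendix A: Proof of Lemma 1 and Theorem 1

*Lemma 1.* Assume $J(m)<\infty$, and write $u_i=u_i(c_i;\mathbf c)$. Payments and age costs are non-negative, so $u_i\le D$ and the positive part of $u_i$ is integrable. IR then makes $u_i$ integrable. The identity
$$a^K+\sum_ih_i^K=\Big(a^K+\sum_ic_if_i^K\Big)+\sum_i\big(h_i^K-c_if_i^K\big)$$
therefore gives, almost surely,
$$D\ge w+\sum_iu_i.\tag{11}$$

Fix $z<c$ in $\mathcal C_i$. Superadditivity of the limit inferior gives
$$u_i(z;c,\mathbf c_{-i})\ge u_i(c;c,\mathbf c_{-i})+(c-z)\,\ell_i(c,\mathbf c_{-i}).$$
Let $\bar\ell_i(c)=\mathbb E[\ell_i(c,\mathbf c_{-i})]$. Taking expectations and using IC,
$$U_i(z)\ge U_i(c)+(c-z)\bar\ell_i(c).$$
Hence $U_i$ is non-increasing. Being integrable, it is finite on $(\underline c_i,\bar c_i]$. Letting $z\uparrow c$ shows that $-U_i'(c)\ge\bar\ell_i(c)$ almost everywhere.

The total decrease of a non-increasing function is at least the integral of its negative derivative. Since $U_i(\bar c_i)\ge0$, we obtain $U_i(c)\ge\int_c^{\bar c_i}\bar\ell_i(t)\,dt$. Thus
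$$\mathbb E[u_i]\ge\int_{\mathcal C_i}\Gamma_i(t)\bar\ell_i(t)\,dt=\mathbb E[r_i\ell_i].$$
Together with (11), this proves the lemma. ∎

*Theorem 1.* By Lemma 1, it suffices to bound $w+\sum_ir_i\ell_i$ on each realization with $w<\infty$. Convexity of $G$ gives $a^K\ge F(\sum_if_i^K)$. Since all costs are positive, the vectors $\mathbf f^K$ are eventually bounded. By (4) and lower semicontinuity of $F$, all their limit points lie in $S(\mathbf c,w)$. For each $i$, some limit point has $i$-th coordinate $\ell_i$.

(a) It follows that $w\ge W(\mathbf c)$ and $\ell_i\ge L_i(\mathbf c,w)$. So $w+\sum_ir_i\ell_i\ge\Lambda(\mathbf c)$.

(b) In either case, $\boldsymbol\ell=(\ell_1,\dots,\ell_I)$ is itself a limit point. Hence
$$w+\sum_ir_i\ell_i\ge C(\boldsymbol\phi,\boldsymbol\ell)\ge W(\boldsymbol\phi).$$

(c) Choose a limit point $\mathbf f$ with $f_{(1)}=\ell_{(1)}$. Then
$$w+r_{(1)}\ell_{(1)}\ge F\Big(\sum_if_i\Big)+\phi_{(1)}f_{(1)}+c_{(2)}\sum_{j\ne(1)}f_j\ge V\big(\min\{\phi_{(1)},c_{(2)}\}\big).$$
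The remaining terms $r_j\ell_j$ are non-negative. ∎

## Appendix B: Proof of Lemma 2, Theorem 2, and Corollary 1

*Lemma 2.* For either order of $z$ and $c_i$, monotonicity gives
$$R_i(z,\mathbf c_{-i})-R_i(\mathbf c)=\int_z^{c_i}\lambda_i(t,\mathbf c_{-i})\,dt\ge(c_i-z)\lambda_i(\mathbf c).$$
By (8), a source with cost $z$ earns at most $R_i(z,\mathbf c_{-i})$ from any report. It earns exactly this non-negative amount by reporting truthfully. ∎

*Theorem 2.* Regularity makes (9) non-increasing in $c_i$. In particular, $\lambda_i=0$ implies $R_i=0$. Since $\phi_i\ge c_i$, we have $\lambda_i>0$ exactly when $i$ is the exclusive supplier. We check (8) in three cases.

- An exclusive supplier has payoff exactly $R_i+(c_i-z)\lambda_i$.
- An unused source has payoff zero and $\lambda_i=R_i=0$.
- A rotating source also has $\lambda_i=R_i=0$. Since $n!/\sum_{j\le n}j!\to1$, its rate has limit inferior $0$ and limit superior $\rho(c_{(2)})$. Its payoff is $\min\{0,(c_{(2)}-z)\rho(c_{(2)})\}$. This is at most zero, with equality at $z=c_i\le c_{(2)}$.

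Lemma 2 gives IC and IR. Whenever source $i$ is used, the rate of the whole stream is at most $\rho(\underline c_i)\le f_{i,\max}$, so (4) holds.

Under exclusive supply by $i$, the destination's cost is $F(\lambda_i)+c_i\lambda_i+R_i$. By (7), we may replace $R_i$ by $r_i\lambda_i$ in expectation, which turns this expression into $V(\phi_{(1)})$. Under rotation, the cost is $V(c_{(2)})$. The expected cost is therefore the right side of (10), which is optimal by Theorem 1(c). ∎

*Corollary 1.* If $\phi_{(1)}\le c_{(2)}$, then $\min_i\phi_i=\phi_{(1)}$, and the integrands of $J_{\rm opt}$ and $J_S$ agree. If $c_{(2)}<\phi_{(1)}$, then $\min_i\phi_i>c_{(2)}$ almost surely, because every $r_i$ is almost surely positive. Strict monotonicity of $V$ gives the equivalence.

For i.i.d. costs, condition on an interior value $c_{(1)}=c$. The density is positive, so $c_{(2)}\in(c,c+r(c))$ with positive probability. ∎

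## Appendix C: Proof of Lemma 3

Fix $\mathbf c$. For each $j$, let $\mathbf f^{[j]}$ be the lexicographically smallest vector in $S(\mathbf c,y(\mathbf c))$ whose $j$-th coordinate is $\lambda_j$. Then $\min_jf_i^{[j]}=\lambda_i$ for every $i$. The total rate $\sigma_j=\sum_if_i^{[j]}$ is positive because $F(0)=\infty$.

Block $n$ has $n!$ updates and uses the index $j\equiv n\pmod I$. Its updates are evenly spaced at rate $\sigma_j$. To assign them, merge the sequences $\{k/f_i^{[j]}\}_{k\ge1}$ of the sources with positive rates, and select sources in the merged order. Among the first $k$ updates of the block, the number assigned to $i$ then differs from $kf_i^{[j]}/\sigma_j$ by at most $I$.

In this block, pay source $i$ the price $c_i+R_i/f_i^{[j]}$ per update. If $f_i^{[j]}=0$, then $\lambda_i=0$, so $R_i=0$ by monotonicity and no payment is needed.

The rounding errors in the first $n$ blocks total $O(n)$, which is negligible relative to the elapsed time. At the end of block $n$, the fraction of time spent in that block tends to one. Hence the limit points of $(a^K,\mathbf f^K,\mathbf h^K)$ include the points
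$$\Big(F(\sigma_j),\ \mathbf f^{[j]},\ \big(c_if_i^{[j]}+R_i\big)_{i\in\mathcal I}\Big),\qquad j\in\mathcal I,$$
and lie in their convex hull. This gives (4), together with
$$u_i(z;\mathbf c)=R_i+\min_j\,(c_i-z)f_i^{[j]},\qquad D(\mathbf c)\le y(\mathbf c)+\sum_iR_i.$$
Taking $j=i$ proves (8), with equality at $z=c_i$. Lemma 2 and (7) finish the proof. ∎

## Appendix D: Proof of Theorem 3

The lower bound is Theorem 1(a). For the upper bound, let $\lambda_i(\mathbf c)=L_i(\mathbf c,\Lambda(\mathbf c))$.

*Monotonicity.* Obtain $\mathbf c'$ from $\mathbf c$ by increasing $c_i$ by $d>0$. Let $y'$ attain (5) at $\mathbf c'$. Since $y'\le\Lambda(\mathbf c')$, every $\mathbf f\in S(\mathbf c',y')$ has $f_i\ge\lambda_i(\mathbf c')$. Also $C(\mathbf c,\mathbf f)=C(\mathbf c',\mathbf f)-df_i$. Therefore
$$S(\mathbf c',y')\subseteq S\big(\mathbf c,\ y'-d\lambda_i(\mathbf c')\big).$$
Use the level $y'-d\lambda_i(\mathbf c')$ in (5) at $\mathbf c$. The inclusion and $r_i(c_i)\le r_i(c_i')$ give
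$$\Lambda(\mathbf c)\le y'-d\lambda_i(\mathbf c')+\sum_jr_j(c_j')L_j(\mathbf c',y')=\Lambda(\mathbf c')-d\lambda_i(\mathbf c').\tag{12}$$

Suppose that $\lambda_i(\mathbf c)<\lambda_i(\mathbf c')$, and choose $\mathbf f\in S(\mathbf c,\Lambda(\mathbf c))$ with $f_i=\lambda_i(\mathbf c)$. By (12),
$$C(\mathbf c',\mathbf f)\le\Lambda(\mathbf c)+d\lambda_i(\mathbf c)\le\Lambda(\mathbf c').$$
Then $\lambda_i(\mathbf c')\le f_i=\lambda_i(\mathbf c)$, a contradiction. So Lemma 3 applies.

*Cost.* Let $y^*$ attain (5) at $\mathbf c$. We have $W\le y^*\le\Lambda$, and $L_i$ is non-increasing in the level. Thus
$$\sum_ir_i\lambda_i\le\sum_ir_iL_i(\mathbf c,y^*)=\Lambda-y^*\le\Lambda-W.$$
Lemma 3 gives $J(m)\le2\mathbb E[\Lambda]-J_C$. ∎

## Appendix E: Proof of Theorem 4

*Lower bound.* For $H\ge4$ and $0<\delta\le1/2$, consider the common PDF
$$\gamma(c)=\begin{cases}1-\delta,&1\le c\le2,\\ \delta/(H-2),&2<c\le H.\end{cases}\tag{13}$$
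It is non-increasing, so the prior is regular. On $[1,2]$, $\phi(c)=2c-1\le3$. On $(2,H]$, $\phi(c)\ge(1-\delta)(H-2)/\delta$. All costs exceed $2$ with probability $\delta^I$, so
$$J_S\ge\delta^I\,V\Big(\frac{(1-\delta)(H-2)}{\delta}\Big).\tag{14}$$
By (10), $J_{\rm opt}\le V(3)+\delta^IV(H)$.

Set $\delta=H^{-\beta/I}\le1/2$. By (1) and $(1-\delta)(H-2)\ge H/4$,
$$J_S\ge4^{-\beta}H^{\beta^2/I}V(1),\qquad J_{\rm opt}\le(3^\beta+1)V(1).$$
Since $\beta<1$, the ratio is at least $H^{\beta^2/I}/16$.

*Upper bound.* Let $X=c_{(1)}$ and $M=\mathbb E[X^\beta]\ge1$. Apply Jensen's inequality under the probability measure with weight $X^\beta/M$:
$$\frac{J_S}{J_{\rm opt}}\le\frac{J_S}{J_C}=\frac{\mathbb E\big[X^\beta(1+r(X)/X)^\beta\big]}{M}\le\Big(1+\frac{\mathbb E[r(X)X^{\beta-1}]}{M}\Big)^\beta.$$
The density of $X$ is $I\gamma(1-\Gamma)^{I-1}$. By Hölder's inequality,
$$\begin{aligned}
\mathbb E[r(X)X^{\beta-1}]&\le I\int_0^H(1-\Gamma(z))^{I-1}z^{\beta-1}dz\\
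&\le I\Big(\int_0^H(1-\Gamma(z))^Iz^{\beta-1}dz\Big)^{1-1/I}\Big(\int_0^Hz^{\beta-1}dz\Big)^{1/I}\\
&=\frac I\beta M^{1-1/I}H^{\beta/I}\ \le\ \frac I\beta MH^{\beta/I}.
\end{aligned}$$
Substituting, and using $1\le(I/\beta)H^{\beta/I}$, proves the bound. ∎

## Appendix F: Proof of Proposition 1

*Rotation.* Let $I\ge2$, and let $\mathbf f$ attain $W(\mathbf c)$, with total rate $\sigma\le b$. For any $i$, set $f_i=0$ and raise the other rates until their total is $\min\{\sigma,b-b/I\}$. They rise by at most $b/I$ in total. Hence $C$ increases by at most
$$\eta_I=\frac{b\bar c}{I}+F(b-b/I)-F(b)=O(1/I).$$
Thus $L_i(\mathbf c,W(\mathbf c)+\eta_I)=0$ for all $i$ and $\mathbf c$. Lemma 3 gives $J_{\rm opt}\le J_C+\eta_I$.

*Stationary value.* Now let $\mathbf f$ attain $W(\boldsymbol\phi)$. Since $C(\mathbf c,\mathbf f)\ge W(\mathbf c)$, we have $J_S-J_C\ge\mathbb E[\sum_ir_if_i]$. Jensen's inequality, and comparison with running all sources at their caps, give
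$$F\Big(\mathbb E\sum_if_i\Big)\le J_S\le F(b)+b\bar c.$$
So $\mathbb E\sum_if_i\ge\sigma_0$ for some $\sigma_0>0$ independent of $I$. Because $r>0$ almost surely, we can choose $\varepsilon>0$ with $b\Pr(r<\varepsilon)\le\sigma_0/2$. Using $f_i\le b/I$,
$$\mathbb E\sum_ir_if_i\ge\varepsilon\big(\sigma_0-b\Pr(r<\varepsilon)\big)\ge\frac{\varepsilon\sigma_0}{2}.\qquad∎$$

## Appendix G: Proof of Theorem 5

*(a)* The proof of Lemma 1 remains valid with infima and suprema over $T\in[T_0,\tau T_0]$. It gives $\mathbb E[D]\ge\mathbb E[w+\sum_ir_i\ell_i]$, where now
$$\ell_i=\inf_T\frac{N_i(T)}{T}\ge\frac{N_i(T_0)}{\tau T_0},\qquad w=\sup_T\frac{\int_0^Tg(\Delta_t)\,dt+\sum_ic_iN_i(T)}{T}.$$

Let $N=\sum_iN_i(T_0)$. These updates divide $[0,T_0]$ into $N+1$ intervals, some possibly empty. By convexity of $G$, the average age cost on $[0,T_0]$ is at least $F((N+1)/T_0)$.

Put $\theta=\min_i\phi_i/\tau$, so that $\theta\le c_i+r_i/\tau$ for every $i$. Then
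$$w+\sum_ir_i\ell_i\ge F\Big(\frac{N+1}{T_0}\Big)+\frac{\theta N}{T_0}\ge V(\theta)-\frac{\theta}{T_0}.$$
Finally, $\mathbb E[V(\theta)]=\tau^{-\beta}J_S$ by (1), and $\mathbb E[\theta]\le\mathbb E[\phi_1]=\bar c_1$.

*(b)* Use the prior (13). Call a report *low* if it is at most $2$, and *high* otherwise. Define
$$\rho_{\rm lo}=\rho(2),\qquad \rho_{\rm hi}=\rho\Big(H+\frac{H}{\tau\delta}\Big),\qquad \ell_{\rm lo}=\inf_T\frac{\lfloor\rho_{\rm lo}T\rfloor}{T},\qquad \ell_{\rm hi}=\frac{\lfloor\rho_{\rm hi}T_0\rfloor}{\tau T_0}.$$
For large $T_0$, we have $\ell_{\rm lo}\ge\ell_{\rm hi}>0$. Let $p=2+(H-2)\ell_{\rm hi}/\ell_{\rm lo}$. The mechanism uses evenly spaced updates as follows.

- If some report is low, the low reporter with the smallest index supplies all updates at rate $\rho_{\rm lo}$. The price is $p$ if source 1 is the only low reporter, and $2$ otherwise.
- If all reports are high, the rate is $\rho_{\rm hi}$ and the price is $H$. Source 1 supplies the updates in $[0,T_0]$, and source 2 supplies the rest.

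*Incentives.* Consider first source 1, with true cost $z$, when all other reports are high. A high report earns $(H-z)\ell_{\rm hi}\ge0$. A low report earns at most $(p-z)\ell_{\rm lo}$, with equality if $z\le2$. Moreover,
$$(p-z)\ell_{\rm lo}-(H-z)\ell_{\rm hi}=(2-z)(\ell_{\rm lo}-\ell_{\rm hi}).$$
So truthful reporting is optimal and gives a non-negative payoff.

In every other case, a high report earns zero. This includes source 2 when all reports are high, since its profit is never negative and equals zero at $T_0$. A low report earns either zero or the payoff from supplying at price $2$, which has the sign of $2-z$. Truthful reporting is again optimal and gives a non-negative payoff.

*Cost.* Since $G(x)/x$ is increasing, evenly spaced updates at rate $f$ have average age cost at most $F(f)$ at every horizon. Thus
$$\mathbb E[D]\le V(2)+\delta^{I-1}(p-2)\rho_{\rm lo}+\delta^I\big[F(\rho_{\rm hi})+H\rho_{\rm hi}\big].$$
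As $T_0\to\infty$, $(p-2)\rho_{\rm lo}\to(H-2)\rho_{\rm hi}/\tau$. By the choice of $\rho_{\rm hi}$,
$$\limsup_{T_0\to\infty}J_{\rm opt}(T_0,\tau)\le V(2)+\delta^IV\Big(H+\frac{H}{\tau\delta}\Big).$$
Divide by the lower bound (14) on $J_S$. For fixed $\delta$, the resulting bound tends to
$$\Big(\frac{\delta+1/\tau}{1-\delta}\Big)^\beta$$
as $H\to\infty$. Choosing first $\delta$ small and then $H$ large makes it at most $(1+\varepsilon)\tau^{-\beta}$. ∎

## References

[1] M. Zhang, A. Arafa, E. Wei, and R. A. Berry, "Optimal and quantized mechanism design for fresh data acquisition," arXiv:2006.15751. Journal version: *IEEE J. Sel. Areas Commun.*, 2021.

[2] S. Kaul, R. D. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, no. 1, pp. 58–73, 1981.

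[4] M. Zhang, A. Arafa, J. Huang, and H. V. Poor, "Pricing fresh data," arXiv:2006.16805.

[5] Z. Wang, L. Gao, and J. Huang, "Taming time-varying information asymmetry in fresh status acquisition," arXiv:2103.12334.

[6] A. Di Tillio, N. Kos, and M. Messner, "The design of ambiguous mechanisms," *Review of Economic Studies*, 2017.

[7] S. Bose and L. Renou, "Mechanism design with ambiguous communication devices," *Econometrica*, 2014.

[8] P. Dütting, M. Feldman, D. Peretz, and L. Samuelson, "Ambiguous contracts," arXiv:2302.07621.

[9] A. Wolitzky, "Mechanism design with maxmin agents: Theory and an application to bilateral trade," *Theoretical Economics*, 2016.

[10] Y. Velner, K. Chatterjee, L. Doyen, T. A. Henzinger, A. Rabinovich, and J.-F. Raskin, "The complexity of multi-mean-payoff and multi-energy games," *Information and Computation*, 2015.
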